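\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}_{\gamma}}
\newcommand{\En}{\widehat{E}_n}

\title{\bf A Short Proof of the Efficiency Theorem for G-estimation with Invalid Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable analyses often rest on several candidate instruments, some of which may be invalid. Sun, Liu and Tchetgen Tchetgen showed that high-order interactions of $K$ independent candidates can identify the causal effect when at least $\gamma$ candidates are valid, and they gave the associated influence functions and efficiency bound. We give a short proof of these results. Their moment conditions say exactly that one regression function is a polynomial of degree at most $K-\gamma$, a property that does not involve the distribution of the instruments. Their augmented estimating function therefore reduces to an instrument times a residual, and the efficiency theorem follows from explicit perturbations of the data distribution. The proof also shows that their class of influence functions needs one more term if regularity is required only among laws with independent instruments. Their efficient influence function and their bound hold as stated.
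\end{abstract}

\section{Introduction}

Mendelian randomization uses genetic variants as instrumental variables to learn the effect of an exposure on an outcome despite unmeasured confounding. A variant qualifies if (a) it predicts the exposure, (b) it is unrelated to the confounders, and (c) it acts on the outcome through the exposure alone. Conditions (b) and (c) can seldom be defended for every variant in a study. Methods that tolerate some invalid instruments include those of \citet{kang2016} and \citet{windmeijer2019}, which need a valid majority, and that of \citet{guo2018}, which needs a valid plurality; see \citet{kang2024} for a review.

Our subject is the work of \citet{sun2023}, whose statements and numbering we take from the arXiv version. They assume that at least $\gamma$ of $K$ candidates are valid. Their Theorem 1 identifies the effect through centred interactions of order above $K-\gamma$. Their Theorem 2, the main result, describes the regular and asymptotically linear estimators and gives the efficiency bound. Its proof differentiates the moment conditions, including the unknown means inside every interaction, and rearranges the resulting double sums over subsets. It then optimizes by means of the generalized information equality of \citet{newey1994}.

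Two later papers are close to ours. \citet{zhang2025} take the direct effects to be linear in the instruments, and obtain in that model a bound whose estimating function is an interaction times a residual. \citet{chen2026} express validity as membership of a regression function in a linear subspace, and draw instruments from its orthogonal complement. We use the same viewpoint. Their efficiency analysis is relative to the nonparametric model, so it does not give the bound studied here.

In this paper, we prove both theorems of \citet{sun2023} from one observation: the unknown means can be removed from the definition of the model. We never differentiate an interaction, the sums over subsets vanish in one line, and no optimization is needed. The argument also proves that the list of influence functions is complete, which a derivative calculation alone does not do. Here a correction appears. The list of \citet{sun2023} is complete for estimators that remain regular when the instruments become slightly dependent. For other estimators it lacks a term, which we determine exactly. All proofs are in the Supplementary Material at the end of this paper.

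\section{Preliminaries}

\subsection{Data and notation}

We observe $n$ independent copies of $O=(Y,A,Z)$ with law $P$. The outcome $Y$ and the exposure $A$ have finite second moments, and $Z\in\{0,1\}^K$ collects the candidate instruments. Fix $1\le\gamma\le K$. For $\alpha\subseteq\{1,\dots,K\}$, write $Z_{-\alpha}=(Z_k:k\notin\alpha)$. Sample averages are denoted by $\En$, and orthogonality refers to $L^2(P)$.

\begin{assumption}\label{as:ind}
$Z_1,\dots,Z_K$ are independent, with means $\mu_k\in(0,1)$.
\end{assumption}

For $S\subseteq\{1,\dots,K\}$ put $\chi_S=\prod_{k\in S}(Z_k-\mu_k)$, with $\chi_\emptyset=1$. Under Assumption \ref{as:ind} these $2^K$ functions are nonzero and mutually orthogonal, so they form a basis for the functions of $Z$. This basis, and the averaging operators used to prove Proposition \ref{pr:res}, come from the classical decomposition of \citet{hoeffding1948} and \citet{efron1981}.

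\subsection{Causal model}

The potential outcomes in \citet{sun2023} satisfy $Y(a',z)-Y(a,0)=\beta^*(a'-a)+\psi(z)$, where $\beta^*$ is the effect of interest. Hence $Y-\beta^*A=Y(0,0)+\psi(Z)$. The instruments indexed by $\alpha$ are valid if neither $\psi(Z)$ nor $E\{Y(0,0)\mid Z\}$ depends on them. If at least $\gamma$ instruments are valid, then
\[
\mathcal{M}(\alpha):\qquad E(Y-\beta^*A\mid Z)=E(Y-\beta^*A\mid Z_{-\alpha})
\]
holds for some $\alpha$ with $|\alpha|=\gamma$. Nothing else about the causal model will be used.

\subsection{Prior work on regular estimation}

A \emph{path} is a regular one-parameter submodel $\{P_t\}$ \citep{bickel1993} with $P_0=P$, along which $E_t(Y^2+A^2)$ is bounded. Write $s$ for its score at $t=0$ and $\beta_t$ for the parameter under $P_t$. An estimator $\widehat\beta$ is \emph{regular} along the path if $n^{1/2}(\widehat\beta-\beta_{t})$, under $P_t$ with $t=cn^{-1/2}$, has a limit law that is the same for all real $c$. It is regular in a model if it is regular along every path in that model. It is \emph{asymptotically linear} with influence function $\varphi$ if
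\[
n^{1/2}(\widehat\beta-\beta^*)=n^{1/2}\En(\varphi)+o_p(1),\qquad E(\varphi)=0,\quad E(\varphi^2)<\infty .
\]
We use three textbook facts, each about a single path.
\begin{itemize}
\item[(F1)] If $\beta_t$ has derivative $\dot\beta$ at $0$, an asymptotically linear estimator is regular along the path if and only if $E(\varphi s)=\dot\beta$. This is Le Cam's third lemma \citep[Example 6.7 and Theorem 7.2]{vaart1998}.
\item[(F2)] If $\beta_t=\beta^*+t$, the limit law of an estimator that is regular along the path has variance at least $1/E(s^2)$. This follows from H\'ajek's convolution theorem \citep[Theorem 8.8]{vaart1998}.
\item[(F3)] If $E_t(f^2)$ is bounded, then $E_t(f)=E(f)+tE(fs)+o(t)$ \citep[Chapter I, Lemma 7.2]{ibragimov1981}.
\end{itemize}
The last is needed only for the converse in Proposition \ref{pr:conv}.

\section{Identification and efficient estimation with invalid instruments}

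\subsection{Framework}

Let $D$ be the vector of the $\chi_S$ with $|S|>K-\gamma$. Its length is $d_\gamma=\sum_{j=K-\gamma+1}^K\binom Kj$. The moment conditions and the relevance condition of \citet{sun2023} are
\begin{equation}\label{eq:mom}
E\{D(Y-\beta A)\}=0,\qquad b:=E(DA)\neq0 .
\end{equation}

\begin{example}
Take $K=2$ and $\gamma=1$, and let $r(z)=E(Y-\beta A\mid Z=z)$. Then
\[
E\{D(Y-\beta A)\}=\mu_1(1-\mu_1)\mu_2(1-\mu_2)\{r(1,1)-r(1,0)-r(0,1)+r(0,0)\}.
\]
Whatever the means are, this vanishes exactly when $r$ has degree at most one.
\end{example}

In general, let $\LL$ be the space of polynomials in $Z$ of degree at most $K-\gamma$. This space does not depend on $P$. Let $\HH_\gamma$ be the space of functions $h(Z)$ with $E\{h(Z)\mid Z_{-\alpha}\}=0$ whenever $|\alpha|=\gamma$.

\subsection{Identification and the efficiency bound}

\begin{theorem}\label{th:id}
Under Assumption \ref{as:ind}, the entries of $D$ form a basis of $\HH_\gamma=\LL^\perp$, which therefore has dimension $d_\gamma$. The two conditions in \eqref{eq:mom} are equivalent, respectively, to
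\begin{equation}\label{eq:poly}
E(Y-\beta A\mid Z)\in\LL,\qquad E(A\mid Z)\notin\LL .
\end{equation}
If $b\ne0$ and $\mathcal M(\alpha)$ holds for some $|\alpha|=\gamma$, then $\beta^*$ is the only solution of \eqref{eq:mom}.
\end{theorem}

Let $\PP$ be the model of \citet{sun2023}. It consists of the laws that satisfy Assumption \ref{as:ind} and satisfy \eqref{eq:mom} for some $\beta$, and this $\beta$ is the parameter. Let $\PP^+\supseteq\PP$ consist of the laws that satisfy \eqref{eq:poly} for some $\beta$, with $Z$ having any distribution of full support. This is the model defined by the weighted moments that they propose for dependent instruments in their Proposition 2.

From now on $P\in\PP$, with parameter $\beta^*$. Put
\[
m(Z)=E(Y-\beta^*A\mid Z)\in\LL,\qquad \varepsilon=Y-\beta^*A-m(Z).
\]
The augmented estimating function $G$ of \citet{sun2023}, evaluated at the truth, has entries
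\begin{equation}\label{eq:G}
G_S=\chi_S\Big\{Y-\beta^*A+\sum_{\emptyset\ne\alpha\subseteq S}(-1)^{|\alpha|}E(Y-\beta^*A\mid Z_{-\alpha})\Big\},\qquad |S|>K-\gamma .
\end{equation}
Write $\Sigma=E(GG^\T)$.

\begin{proposition}\label{pr:res}
$G=D\varepsilon$. In particular, $G$ is orthogonal to every function of $Z$.
\end{proposition}

\begin{theorem}\label{th:eff}
Let $P\in\PP$.
\begin{itemize}
\item[(i)] Every asymptotically linear estimator that is regular in $\PP$ has influence function
\begin{equation}\label{eq:if}
\varphi=\frac{\Theta^\T G}{\Theta^\T b}+g(Z)
\end{equation}
for some $\Theta\in\mathbb R^{d_\gamma}$ with $\Theta^\T b\neq0$ and some $g\in\operatorname{span}\{\chi_S:|S|\ge2\}$. If the estimator is regular in $\PP^+$, then $g=0$.
\item[(ii)] Suppose that $\Sigma$ is invertible. Every estimator that is regular in $\PP$ has asymptotic variance at least
\[
\VV=(b^\T\Sigma^{-1}b)^{-1}.
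\]
An estimator as in (i) attains $\VV$ if and only if \eqref{eq:if} holds with $g=0$ and $\Theta=\Theta_{opt}:=\Sigma^{-1}b$.
\end{itemize}
\end{theorem}

The proof uses two kinds of path. Those that keep $\beta$ fixed force $\varphi$ to be a linear combination of the entries of $G$ plus a function of $Z$. One explicit family that moves $\beta$ then gives both the normalization and the bound.

\begin{remark}
Part (ii), and part (i) with $g=0$, are the assertions of Theorem 2 of \citet{sun2023}. If regularity is required only in $\PP$, their first assertion needs the term $g$ whenever $K\ge2$. Indeed, every function \eqref{eq:if} occurs by Proposition \ref{pr:conv} below, and $g=E(\varphi\mid Z)$ cannot be absorbed into $\Theta^\T G$. The reason is that independence is a testable restriction, so one may add the sample covariance of $Z_1$ and $Z_2$ to an estimator without losing regularity. \citet{chen2018} study this phenomenon in general.
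\end{remark}

\subsection{G-estimation via residualized instruments}

It remains to show that the influence functions in Theorem \ref{th:eff} occur and that the bound is attained. We partial out the low-order terms, a device of \citet{robinson1988} that \citet{zhang2025} apply to interaction moments.

\medskip
{\it Step 1.} Compute $D$ with the sample means $\widehat\mu_k$ in place of $\mu_k$. Regress each entry on $\LL$ by least squares, and call the vector of residuals $\widetilde D$.

\medskip
{\it Step 2.} For a vector of weights $\widehat\Theta$, set $\widehat\beta=\widehat\Theta^\T\En(\widetilde DY)\big/\widehat\Theta^\T\En(\widetilde DA)$.

\begin{proposition}\label{pr:conv}
Let $P\in\PP$ and $\Theta^\T b\ne0$. If $\widehat\Theta\to\Theta$ in probability, then $\widehat\beta$ has influence function $\Theta^\T G/\Theta^\T b$, and so $\widehat\beta+\En(g)$ has influence function \eqref{eq:if}. Any estimator with an influence function of the form \eqref{eq:if} is regular in $\PP$, and also in $\PP^+$ if $g=0$. If $\Sigma$ is invertible, then $\Theta_{opt}$ can be estimated consistently, so $\VV$ is attained in both models.
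\end{proposition}

\begin{example}
The term $g$ arises for natural estimators. Take $K=2$, $\gamma=1$ and $m(Z)=Z_1$, and omit the regression in Step 1. Let $\widehat C=\En(\chi_{\{1,2\}})+O_p(n^{-1})$ be the sample covariance of $Z_1$ and $Z_2$. Since $Z_1^2=Z_1$,
\[
\En\{(Z_1-\widehat\mu_1)(Z_2-\widehat\mu_2)\,m(Z)\}=(1-\widehat\mu_1)\widehat C .
\]
The plug-in solution of \eqref{eq:mom} thus has influence function $\{G+(1-\mu_1)\chi_{\{1,2\}}\}/b$. It is regular in $\PP$ but not in $\PP^+$.
\end{example}

\section{Discussion}

Written as \eqref{eq:poly}, the model is a conditional moment restriction with finitely many nuisance coefficients. Efficiency bounds for such restrictions, and the fact that the law of the conditioning variable carries no information about the parameter, go back to \citet{chamberlain1987}. This explains why independence of the instruments does not lower the bound. Our proof does not invoke that theory, and uses only the standard device of perturbing a density by bounded functions.

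Two limits of scope should be noted. First, we use the finite support of $Z$, and we do not treat continuous instruments or covariates. Second, as in \citet{sun2023}, the bound concerns the parameter defined by \eqref{eq:mom}. An estimator that is regular only within one model $\mathcal M(\alpha)$ may have smaller variance.

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(1993)]{bickel1993}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1993). {\em Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Chamberlain(1987)]{chamberlain1987}
Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\em Journal of Econometrics}, 34:305--334.

\bibitem[Chen and Cui(2026)]{chen2026}
Chen, S. and Cui, Y. (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.

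\bibitem[Chen and Santos(2018)]{chen2018}
Chen, X. and Santos, A. (2018). Overidentification in regular models. {\em Econometrica}, 86:1771--1817.

\bibitem[Efron and Stein(1981)]{efron1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\em Annals of Statistics}, 9:586--596.

\bibitem[Guo et~al.(2018)]{guo2018}
Guo, Z., Kang, H., Cai, T.~T., and Small, D.~S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. {\em Journal of the Royal Statistical Society, Series B}, 80:793--815.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov1981}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). {\em Statistical Estimation: Asymptotic Theory}. Springer.

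\bibitem[Kang et~al.(2024)]{kang2024}
Kang, H., Guo, Z., Liu, Z., and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

\bibitem[Kang et~al.(2016)]{kang2016}
Kang, H., Zhang, A., Cai, T.~T., and Small, D.~S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. {\em Journal of the American Statistical Association}, 111:132--144.

\bibitem[Newey and McFadden(1994)]{newey1994}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In {\em Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier.

\bibitem[Robinson(1988)]{robinson1988}
Robinson, P.~M. (1988). Root-$N$-consistent semiparametric regression. {\em Econometrica}, 56:931--954.

\bibitem[Sun et~al.(2023)]{sun2023}
Sun, B., Liu, Z., and Tchetgen Tchetgen, E.~J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. {\em Biometrika}, doi:10.1093/biomet/asad011. arXiv:2110.10615.

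\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Windmeijer et~al.(2019)]{windmeijer2019}
Windmeijer, F., Farbmacher, H., Davies, N., and Davey Smith, G. (2019). On the use of the lasso for instrumental variables estimation with some invalid instruments. {\em Journal of the American Statistical Association}, 114:1339--1350.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Zhang, D., Yao, M., Liu, Z., and Sun, B. (2025). Constructive instrumental variable identification and inference with many weak interaction moments. arXiv:2504.13565.

\end{thebibliography}

\newpage
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section*{Proof of Theorem \ref{th:id}}

A function of $Z$ lies in $\HH_\gamma$ exactly when it is orthogonal to every function of $K-\gamma$ coordinates. Such functions span $\LL$, so $\HH_\gamma=\LL^\perp$. Centring the variables preserves degree, so $\LL=\operatorname{span}\{\chi_S:|S|\le K-\gamma\}$. The remaining basis elements, which are the entries of $D$, are therefore a basis of $\LL^\perp$. Conditioning on $Z$ now turns \eqref{eq:mom} into \eqref{eq:poly}. Under $\mathcal M(\alpha)$ we have $E(Y-\beta^*A\mid Z)\in\LL$, so $E\{D(Y-\beta A)\}=(\beta^*-\beta)b$, which vanishes only at $\beta^*$. \qed

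\section*{Proof of Proposition \ref{pr:res}}

Let $Q_k$ be the operator that averages a function of $Z$ over $Z_k$. By independence these operators commute, and $(\prod_{k\in\alpha}Q_k)m=E(Y-\beta^*A\mid Z_{-\alpha})$. The expression in braces in \eqref{eq:G} is therefore
\[
\varepsilon+\prod_{k\in S}(I-Q_k)\,m .
\]
Since $|S|>K-\gamma$, each monomial of $m$ omits some $Z_k$ with $k\in S$, and is annihilated by $I-Q_k$. Only $\varepsilon$ remains. \qed

\section*{Proof of Theorem \ref{th:eff}}

Each density $dP_t/dP$ below equals $1$ at $t=0$ and is smooth in $t$, with uniformly bounded first and second derivatives for small $|t|$. It therefore defines a path, and the relevance condition persists along it by continuity. Let $\varphi$ be the influence function of an estimator as in (i).

\medskip
{\it Step 1: paths that fix $\beta$.} Let $s$ be bounded and orthogonal to $G$ and to all the $\chi_S$. The density $1+ts$ leaves the law of $Z$ unchanged, and
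\[
E_t\{D(Y-\beta^*A)\}=tE\{(G+Dm)s\}=0 .
\]
Thus $P_t\in\PP$ and $\beta_t=\beta^*$, so $E(\varphi s)=0$ by (F1). A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Applied on the space of bounded functions, this gives $\Theta$ and $g$ such that $\varphi-\Theta^\T G-g(Z)$ is orthogonal to every bounded function. Hence
\[
\varphi=\Theta^\T G+g(Z),\qquad E(g)=0 .
\]
A density $1+th(Z)$ with $E(h)=0$ changes only the law of $Z$, so it fixes $\beta$ by \eqref{eq:poly}. Regularity along this path gives $E(gh)=E(\varphi h)=0$. In $\PP$ we may take $h=Z_k-\mu_k$, which preserves independence, and so $g\in\operatorname{span}\{\chi_S:|S|\ge2\}$. In $\PP^+$ we may take $h=g$, and so $g=0$.

For (i), it remains to show that $\Theta$ can be chosen with $\Theta^\T b=1$. If $b$ is outside the range of $\Sigma$, some $v$ has $\Sigma v=0$ and $v^\T b\neq0$. Then $v^\T G=0$ almost surely, and we add a suitable multiple of $v$ to $\Theta$. So assume from now on that $b=\Sigma\theta$ for some $\theta$.

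\medskip
{\it Step 2: paths that move $\beta$.} Put $\sigma^2=E(\varepsilon^2\mid Z)$ and $R_t=Y-(\beta^*+t)A$. Let $u$ be bounded with $E(u\mid Z)=0$, and so close to $\varepsilon$ in $L^2$ that $E(u\varepsilon\mid Z)>0$ at each of the finitely many values of $Z$ where $\sigma^2>0$. Truncating $\varepsilon$ and centring it given $Z$ provides such $u$, arbitrarily close to $\varepsilon$. Define
\[
\frac{dP_t}{dP}=1+t\,\theta^\T D\,\frac{\sigma^2u}{E(uR_t\mid Z)},
\]
reading the fraction as $0$ where $\sigma^2=0$. Elsewhere its denominator is $E(u\varepsilon\mid Z)-tE(uA\mid Z)$, which is bounded away from zero for small $|t|$. The law of $Z$ is unchanged, and
\[
E_t(DR_t)=E(DR_t)+tE(\sigma^2DD^\T)\theta=-tb+t\Sigma\theta=0 .
\]
Thus $P_t\in\PP$ and $\beta_t=\beta^*+t$. The score is $s_u=\theta^\T D\,\sigma^2u/E(u\varepsilon\mid Z)$, which tends to $\theta^\T G$ in $L^2$ as $u\to\varepsilon$. By (F1), $E(\varphi s_u)=1$. In the limit,
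\[
1=E(\varphi\,\theta^\T G)=\Theta^\T\Sigma\theta=\Theta^\T b ,
\]
which proves (i).

\medskip
{\it Step 3: the bound.} If $\Sigma$ is invertible, then $\theta=\Theta_{opt}$. By (F2) along the paths of Step 2, every regular estimator has asymptotic variance at least $1/E(s_u^2)$, and this tends to $1/(\theta^\T\Sigma\theta)=\VV$. Put $\varphi_{opt}=\theta^\T G/\theta^\T b=\VV\,\theta^\T G$. The last display gives $E(\varphi\varphi_{opt})=\VV=E(\varphi_{opt}^2)$, so
\[
E(\varphi^2)=\VV+E\{(\varphi-\varphi_{opt})^2\}.
\]
This equals $\VV$ exactly when $\varphi=\varphi_{opt}$, which proves (ii). \qed

\section*{Proof of Proposition \ref{pr:conv}}

{\it Expansion.} Since $m\in\LL$, the normal equations give $\En(\widetilde Dm)=0$. Hence
\[
\widehat\beta-\beta^*=\widehat\Theta^\T\En(\widetilde D\varepsilon)\big/\widehat\Theta^\T\En(\widetilde DA).
\]
The sample frequencies of $Z$ converge to positive limits and $D\perp\LL$, so $\widetilde D(z)\to D(z)$ in probability for each $z$. Also $\En\{\varepsilon1(Z=z)\}=O_p(n^{-1/2})$. Summing over $z$ gives $\En(\widetilde D\varepsilon)=\En(G)+o_p(n^{-1/2})$, and likewise $\En(\widetilde DA)=b+o_p(1)$. The expansion follows.

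\medskip
{\it Regularity.} Take any path in $\PP^+$, and keep $D$ and $\varepsilon$ as defined under $P$. By \eqref{eq:poly},
\[
E_t(\varepsilon\mid Z)-(\beta_t-\beta^*)E_t(A\mid Z)=E_t(Y-\beta_tA\mid Z)-m(Z)\in\LL .
\]
By (F3), $E_t(\varepsilon\mid Z)=tE(\varepsilon s\mid Z)+o(t)$ and $E_t(A\mid Z)=E(A\mid Z)+o(1)$. Taking the inner product with $\Theta^\T D\perp\LL$ under $P$ gives
\[
tE(\Theta^\T Gs)+o(t)=(\beta_t-\beta^*)\{\Theta^\T b+o(1)\}.
\]
So $\dot\beta$ exists and equals $E(\Theta^\T Gs)/\Theta^\T b$. If the path lies in $\PP$ and $|S|\ge2$, then $E_t(\chi_S)=\prod_{k\in S}\{E_t(Z_k)-\mu_k\}=O(t^2)$, so $E(gs)=0$ by (F3). Both regularity claims now follow from (F1).

\medskip
{\it Optimal weights.} The choice $\widehat\Theta=\En(\widetilde DA)$ converges to $b$, and so gives a consistent pilot estimator $\widetilde\beta$. Let $\widehat m$ be the least squares fit of $Y-\widetilde\beta A$ on $\LL$, and let $\widehat\varepsilon$ be the residual. Then $\widehat m(z)\to m(z)$ in probability for each $z$, so $\En\{(\widehat\varepsilon-\varepsilon)^2\}=o_p(1)$. Hence $\En(\widetilde D\widetilde D^\T\widehat\varepsilon^{\,2})^{-1}\En(\widetilde DA)\to\Sigma^{-1}b$ in probability. \qed

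\end{document}
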